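\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}

\title{Perfect special quasirandom structures of nearly linear size for high entropy alloys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-1.5cm}

\begin{abstract}
This article concerns the supercells from which atomic interactions in high entropy alloys (HEAs) are estimated. A special quasirandom structure is a periodic arrangement of atoms meant to have the cluster correlations of the infinite random alloy. Such structures are found by numerical search, with no guarantee that an exact match exists. We prove that it exists once the number of atoms exceeds the number of correlations by a polylogarithmic factor. Fix the dimension $d$, the number of species $q$ and the order $k\ge2$. Every supercell of width above $14r$ with $N\ge r^{d(k-1)}\,\mathrm{polylog}(r)$ atoms has an arrangement matching all correlations of order at most $k$ and range at most $r$ exactly, under the necessary condition $q^k\mid N$. For pairs, this size is optimal up to the logarithmic factor. In dimension one we obtain orthogonal arrays of strength $k$ with $n$ factors for every admissible number of runs above $n^{k-1}\mathrm{polylog}(n)$. The proof writes each correction as a sum of two Brownian motions, so that interacting atoms can be adjusted together while each half of the adjustment remains uniformly random. A second construction allows the order to grow like $\log N$. Applied to the conditional autoregressive model for magnetic moments, it shows that interactions fitted on one supercell approach those of the infinite alloy at any prescribed polynomial rate, provided that the coupling is weak enough.
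\end{abstract}

\section{Introduction}

High entropy alloys (HEAs) mix several elements in comparable proportions on a crystal lattice, and are commonly idealized by assigning the species to the sites independently. First principles calculations can treat only a finite periodic supercell. The standard remedy, due to \citet{zunger}, is a special quasirandom structure (SQS), which is an arrangement whose cluster correlations imitate those of the random alloy. \citet{liu} fit a conditional autoregressive model with graph constraints (CARGO) to the magnetic moments of a single SQS. They argue from the similarity of the fits across samples that one supercell can stand for the very large set of all arrangements. This raises a question on which any single-supercell analysis depends: how much of the random alloy can one supercell with $N$ atoms reproduce exactly?

In practice an SQS is found by simulated annealing \citep{walle} or exhaustive search \citep{shinohara}. The mathematical literature studies cells selected at random so that a few statistics are nearly correct \citep{lebris,fischer}, which can reduce the variance by a constant factor. Exact matching is provided by de Bruijn tori \citep{hurlbert}, but their size is exponential in the volume of the window. For pairs in one dimension the problem is that of circulant partial Hadamard matrices \citep{craigen}, and Golay sequences give a linear range at special lengths \citep{gong}. We know of no earlier result that gives an exact match of polynomial size on a prescribed supercell.

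There are about $r^{d(k-1)}$ correlations of order at most $k$ and range at most $r$, and there are $N$ atoms to choose. In this article we show that the equations can be solved as soon as the unknowns outnumber them by a power of $\log r$ (Theorem~\ref{thm:main}). This holds for every number of species and every supercell of width above $14r$, and the only arithmetic obstruction is $q^k\mid N$. For example, on a large cubic supercell with $q^2\mid N$, all pair correlations can be exact out to distance $N^{1/d}/\mathrm{polylog}(N)$. Theorem~\ref{thm:growing} treats arbitrary families of clusters of growing order, and Theorem~\ref{thm:cargo} derives a transferability guarantee for CARGO.

The closest earlier work is that of \citet{klp} on orthogonal arrays. They prove that an array with $n$ factors, $q$ levels and strength $k$ exists for every admissible number of runs above $(cqn/k)^{ck}$. Their general theorem requires at least the sixth power of the number of constraints. \citet{harvey} construct arrays of one size, at most $(cqn/k)^{35k}$. The rows of an orthogonal array are chosen separately, so the constraints are linear in the row counts. The windows of a supercell overlap, so our constraints are polynomial. Nevertheless, for fixed $q$ and $k$, the case $d=1$ of Theorem~\ref{thm:main} lowers the threshold to $n^{k-1}\mathrm{polylog}(n)$, and the rows are the windows of one cyclic sequence. There are then fewer rows than constraints on the array.

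Several ingredients are borrowed. Our gadgets are versions of the signed trades of \citet{graver}, and confining the error to smaller and smaller sets follows iterative absorption \citep{glock}. Rounding by Brownian motion comes from discrepancy theory \citep{lovett}. Completing a martingale to a Gaussian vector is a device of Maurey; see \citet{eldan}. The new step is to use this completion to control the nonlinear effects of changing many nearby atoms at once.

Section~\ref{sec:cells} defines perfect supercells. Section~\ref{sec:method} introduces the gadgets and the Brownian splitting. Section~\ref{sec:algorithm} gives the two constructions and their analysis. Section~\ref{sec:application} contains the application to HEAs, and Section~\ref{sec:discussion} lists what remains open.

\section{HEA supercells}\label{sec:cells}

We index the sites of a Bravais lattice, such as the face centered cubic (fcc) lattice, by $\Z^d$ and measure distances in the maximum norm. A \emph{supercell} is a quotient $\Z^d/\Lambda$ by a subgroup of finite index $N$. Its \emph{width} is the length of the shortest nonzero vector of $\Lambda$. An \emph{arrangement} is a $\Lambda$-periodic map $s:\Z^d\to\{0,\dots,q-1\}$. A \emph{cluster} is a finite nonempty set $A\subset\Z^d$, and its \emph{shape} is its translation class.

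We call $s$ \emph{perfect} for $A$ if each pattern in $\{0,\dots,q-1\}^A$ occurs on exactly $Nq^{-|A|}$ of the $N$ translates of $A$. It is \emph{$(k,r)$-perfect} if it is perfect for all clusters with at most $k$ sites and diameter at most $r$. This is stronger than the usual SQS criterion, which also averages over the point group.

Merging species gives any composition with denominator $q$. The hexagonal structures hcp and dhcp are covered by treating a unit cell as one site with $q^2$ or $q^4$ states.

The functions $\psi_a(b)=\cos(2\pi ab/q)+\sin(2\pi ab/q)$ are orthonormal for the uniform law on the species, and $\psi_0=1$. A \emph{labelled cluster} is a map $\beta:\Z^d\to\{0,\dots,q-1\}$ whose support is a cluster with at most $k$ sites and diameter at most $r$. Let $[\beta]$ be its translation class and $\cI$ the set of classes. Define
\[
\psi_\beta(s)=\prod_y\psi_{\beta_y}(s_y),\qquad
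S_{[\beta]}(s)=\sum_{x\in\Z^d/\Lambda}\psi_\beta\big(s(x+\cdot)\big).
\]
For $e\in\R^{\cI}$ and a pattern $\sigma$ on $A$, put
\[
\Phi_A(e,\sigma)=q^{-|A|}\sum_{\emptyset\ne\operatorname{supp}\beta\subseteq A}e_{[\beta]}\psi_\beta(\sigma).
\]
By orthonormality, $\Phi_A(S(s),\sigma)$ is the number of occurrences of $\sigma$ minus $Nq^{-|A|}$. Thus $s$ is $(k,r)$-perfect if and only if $S(s)=0$. The following necessary conditions are classical \citep{rao}.

\begin{lemma}\label{lem:rao}
If $(r+1)^d\ge k$ and a $(k,r)$-perfect arrangement exists, then $q^k\mid N$ and $N\ge\binom{(r+1)^d}{\lfloor k/2\rfloor}$.
\end{lemma}
\begin{proof}
The count $Nq^{-k}$ is an integer. The functions $x\mapsto\psi_\beta(s(x+\cdot))$, with $\beta$ supported on $\lfloor k/2\rfloor$ sites of $\{0,\dots,r\}^d$, are orthonormal on a set of $N$ points.
\end{proof}

\section{Method}\label{sec:method}

We start from a random arrangement that contains many adjustable gadgets, and use them to cancel the error $S$.

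The following conventions hold until the end of Section~\ref{sec:fixed}. The integers $d$, $q$ and $k\ge2$ are fixed, and constants in $O(\cdot)$ depend only on them. We take $r$ to be a power of two and write $w=r^d$. The parameter $\ell$ is a multiple of $2^k$ such that $\ell/\log N$ exceeds a large constant. We write $a\lesssim b$ for $a\le\ell^{O(1)}b$. An event is \emph{negligible} if its probability is at most $N^{O(1)}e^{-\ell}$. Assertions about random objects hold outside negligible events, of which there will be $N^{O(1)}$ in total. The norm of a matrix is its operator norm.

\subsection{Integrality and gadgets}

Choose one cluster $A$ of each shape. Collect the numbers $\Phi_A(e,\sigma)$ with $\sigma\in\{1,\dots,q-1\}^A$ into a vector $\Phi e$, which has $|\cI|$ coordinates. Let $\cL$ be the set of $e$ for which $\Phi e$ is an integer vector. If $q^k\mid N$, then $S(s)\in\cL$ for every $s$.

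\begin{lemma}\label{lem:lattice}
The map $\Phi$ is invertible and $\|\Phi^{-1}\|=O(|\cI|^{1/2})$. If $e$ vanishes on all labelled clusters supported on proper subsets of $A$, then for every $\beta$ with support $A$,
\begin{equation}\label{eq:trade}
e_{[\beta]}=\sum_{\sigma\in\{1,\dots,q-1\}^A}\Phi_A(e,\sigma)\prod_{y\in A}\big\{\psi_{\beta_y}(\sigma_y)-\psi_{\beta_y}(0)\big\}.
\end{equation}
\end{lemma}
\begin{proof}
Orthonormality gives $e_{[\beta]}=\sum_\sigma\Phi_A(e,\sigma)\psi_\beta(\sigma)$, summed over all patterns on $A$. Expand each factor as
\[
\psi(\sigma_y)=\psi(0)+\sum_{a\ne0}\{\psi(a)-\psi(0)\}1\{\sigma_y=a\}.
\]
Summing $\Phi_A$ over the species at $y$ gives $\Phi_{A\setminus\{y\}}$, and $\Phi_\emptyset=0$. Hence $e_{[\beta]}$ is a combination of $O(1)$ coordinates of $\Phi e$ with bounded coefficients, which proves the first claim. Under the stated hypothesis the terms from proper subsets vanish, and \eqref{eq:trade} remains.
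\end{proof}

Let $W=[-3r,3r]^d$. In a supercell of width above $7r$, a greedy choice gives at least $N/(14r+1)^d$ sites at mutual distances above $7r$. The translates of $W$ centered at these sites are called \emph{boxes}. A cluster of diameter at most $r$ meets at most one box.

A \emph{gadget} consists of a set $U\subseteq[-2r,2r]^d$ of \emph{free sites}, disjoint \emph{regions} $R_1,\dots,R_j\subseteq W\setminus U$ with $0\le j<k$, and a \emph{design}. The design is a pair of independent uniform patterns $u,u'$ on $W$, and different gadgets have independent designs. A \emph{copy} of the gadget occupies $2^j$ boxes, indexed by $I\subseteq\{1,\dots,j\}$, and is controlled by signs $z\in\{\pm1\}^U$. Box $I$ carries $u'$ on the regions $R_i$ with $i\in I$ and at the free sites with $z_x\ne(-1)^{|I|}$. It carries $u$ everywhere else.

Let $P(z)\in\R^{\cI}$ be the contribution to $S$ of the clusters that meet the free sites of this copy. It is a multilinear polynomial in $z$ whose coefficients depend only on the design. The \emph{effect} of the copy is
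\[
P(z)-P(0)=Tz+Q(z),
\]
where $Q$ collects the terms of degree at least two. Effects of different copies add. We call $\beta$ \emph{active} for the gadget if its support meets $U$ and every region. The \emph{multiplicity} of a class is the number of active $\beta$ in it.

\begin{lemma}\label{lem:gadget}
(i) Column $x$ of $T$ involves only active $\beta$ containing $x$, and $Q$ involves only $\beta$ with at least two free sites. If the regions are single sites and $\beta$ is supported on these sites together with $x$, then $\beta$ contributes $\prod_{y\in\operatorname{supp}\beta}\{\psi_{\beta_y}(u_y)-\psi_{\beta_y}(u'_y)\}$ to column $x$ of $2T$.\\
(ii) The matrix $\E TT^\top$ is diagonal, and each diagonal entry is at least $2^{-k}$ times the multiplicity.\\
(iii) If the number of copies is divisible by $2^k$, their total effect lies in $\cL$, whatever their signs.
\end{lemma}
\begin{proof}
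At a free site $x$ of box $I$, the factor $\psi_{\beta_x}$ equals $\mu_x+(-1)^{|I|}z_x\delta_x$. Here $\mu_x$ and $\delta_x$ are half the sum and half the difference of $\psi_{\beta_x}(u_x)$ and $\psi_{\beta_x}(u'_x)$. Write $\psi_\beta^Y$ for the part of the product $\psi_\beta$ over $Y$, and $Y_0$ for the sites outside $U$ and the regions. Summing over $I$, the contribution of $\beta$ to column $x$ is
\begin{equation}\label{eq:column}
t_{\beta,x}=\delta_x\prod_{y\in U\setminus\{x\}}\mu_y\ \prod_{i=1}^j\big\{\psi_\beta^{R_i}(u)-\psi_\beta^{R_i}(u')\big\}\ \psi_\beta^{Y_0}(u).
\end{equation}
This proves (i). Distinct $\beta$ differ at some site, so the variables $t_{\beta,x}$ are orthogonal. If $\beta$ is active and contains $x$, then $\E t_{\beta,x}^2\ge2^{-k}$. This proves (ii).

For (iii), $\Phi\{P(z)-P(\mathbf 1)\}$ is a change in pattern counts, so it is integral. The vector $P(0)$ is the mean of $P$ over uniform signs, and each pattern indicator depends on at most $k$ signs. Hence $2^k\Phi\{P(\mathbf 1)-P(0)\}$ is also integral.
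\end{proof}

A \emph{batch} is a collection of gadgets. Its matrix $T$ has one column for each free site of each gadget. Its polynomial $Q$ and its multiplicities are the sums of those of the gadgets. The \emph{load} of a batch is the larger of two numbers: its largest multiplicity, and the largest number of active $\beta$ through one free site of one gadget. The \emph{side load} is defined in the same way, with ``active'' replaced by ``having at least two free sites''. These counts control matrix norms through the next lemma.

\begin{lemma}\label{lem:chaos}
Let $\zeta_y$ be independent centered random vectors whose dimensions and entries are $O(1)$. Let a matrix $G$ be a sum of $N^{O(1)}$ terms. Each term occupies one entry, and equals a bounded constant times a product of coordinates of at most $k$ distinct vectors $\zeta_y$. Suppose that every row and every column contains at most $a$ terms. Suppose also that at most $b$ terms share a row and a vector $\zeta_y$, and at most $b$ terms share a column and their whole set of vectors. Then $(\E\|G\|^\ell)^{1/\ell}=O(\ell^{k/2}\sqrt{ab})$.
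\end{lemma}
\begin{proof}
The function $\|G\|^\ell$ is convex in each $\zeta_y$. By symmetrization and convexity, we may replace the $\zeta_y$ one at a time by a constant multiple of a vector of independent signs. It suffices to treat one homogeneous part $\sum_{y_1<\dots<y_j}\varepsilon_{y_1}\cdots\varepsilon_{y_j}G_{y_1\dots y_j}$.

We use decoupling \citep{pena} and the iterated noncommutative Khintchine inequality \citep{haagerup,bandeira}. They bound the $L^\ell$ norm of its Schatten $\ell$-norm by $O(\ell^{j/2})$ times the largest Schatten $\ell$-norm of a flattening. A flattening appends the indices $(y_i)_{i\in I}$ to the row index and the others to the column index. As $\ell\ge\log N$, Schatten norms and operator norms agree up to a constant.

If $I\ne\emptyset$, the absolute row sums of the flattening are $O(b)$ and its absolute column sums are $O(a)$. If $I=\emptyset$, they are $O(a)$ and $O(b)$. In both cases its norm is $O(\sqrt{ab})$.
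\end{proof}

A class and one site determine a labelled cluster up to $k$ choices, and a support carries $O(1)$ labellings. So Lemma~\ref{lem:chaos} applies to \eqref{eq:column} with $b=O(1)$, and Markov's inequality gives
\begin{equation}\label{eq:upper}
\|T\|^2=O(\ell^k\cdot\text{load}).
\end{equation}
We say that a batch has \emph{strength} $\lambda\ge1$ on $\cJ\subseteq\cI$ if its load is $\lesssim\lambda$, each single gadget has load $O(\lambda)$, and every class in $\cJ$ has multiplicity at least $\ell^{k+2}\lambda$.

\begin{lemma}\label{lem:inverse}
If a batch has strength $\lambda$ on $\cJ$, then the restriction $T_{\cJ}$ of $T$ to the rows in $\cJ$ has a right inverse $T_{\cJ}^+$ of norm at most $\lambda^{-1/2}$.
\end{lemma}
\begin{proof}
The matrix $T_{\cJ}T_{\cJ}^\top$ is a sum of independent positive semi-definite matrices, one for each gadget. Truncate each at norm $O(\ell^k\lambda)$. By \eqref{eq:upper}, this changes the mean by at most $N^{O(1)}e^{-\ell}$. By Lemma~\ref{lem:gadget}(ii), the truncated mean is at least $2^{-k-1}\ell^{k+2}\lambda I$.

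For summands of norm at most $R$ whose sum has mean at least $\mu I$, the matrix Chernoff bound \citep{tropp} says that the least eigenvalue falls below $\mu/2$ with probability at most $|\cJ|e^{-\mu/(8R)}$. Here this probability is negligible.
\end{proof}

\subsection{Tame vectors and Brownian splitting}

To reach $N\approx|\cI|$, a box must contain many free sites, and then $Q$ cannot be ignored. A bound on the Euclidean norm of the error does not suffice, since an error concentrated on one frequency calls for signs with a large $Q(z)$. We therefore control the process that produces the error.

Take a filtration that contains the designs at time $0$ and carries infinitely many independent Brownian motions. A Brownian motion is \emph{fresh} if it has not been used before. All times will be at most $\ell^4$.

A random vector $X$ is \emph{$\kappa$-tame} at time $t$ if $X=M_t$ outside a negligible event, where $M$ is a stochastic integral against the motions used so far, with
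\[
M_0=0,\qquad d\langle M\rangle_\tau\preceq\kappa^2I\,d\tau .
\]
A tame vector stays tame at later times. The parameters $\kappa$ add under sums, with no independence required. A linear map determined by the designs multiplies $\kappa$ by at most a bound on its norm. We write $\kappa(X)\le\kappa$ to say that $X$ is $\kappa$-tame.

\begin{lemma}\label{lem:round}
Let a vector with $N^{O(1)}$ coordinates and integer sum be known at time $t$. It can be continued as a martingale with $d\langle\cdot\rangle\preceq I\,d\tau$ that preserves the sum, keeps each coordinate between its floor and ceiling, and is an integer vector at time $t+O(\ell)$.
\end{lemma}
\begin{proof}
Move by the projection of a fresh Brownian motion onto the vectors that have sum zero and vanish on the coordinates that are already integers. There is never exactly one unfinished coordinate. Hence each unfinished coordinate gains quadratic variation at rate at least $1/2$. It stays inside a unit interval for time $C\ell$ with probability at most $e^{-\ell}$, for a suitable constant $C$.
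\end{proof}

A single real number $\xi$ is rounded by applying the lemma to $(\xi,-\xi)$. Disjoint groups of coordinates can be rounded in parallel, and the total rounding error is then $1$-tame.

From now on every gadget has $2J$ copies, where $J=\ell^3$. The following proposition is the central step.

\begin{proposition}\label{prop:split}
Let a batch have side load $\lesssim D$, and let $X$ be a $2$-tame integer vector indexed by its free sites. In additional time $O(\ell)$, signs can be chosen for all copies so that the total effect is $2TX+Y$. Here $Y$ is the sum of the nonlinear effects, and $\kappa(Y)\lesssim\sqrt D$.
\end{proposition}
\begin{proof}
Let $M$ represent $X$ on $[0,t]$, with $d\langle M\rangle=V\,d\tau$ and $V\preceq4I$. With a fresh Brownian motion $B$, set
\[
\gamma^{\pm}=\frac12\Big(M\pm\int(4I-V)^{1/2}\,dB\Big).
\]
By L\'evy's characterization, each of $\gamma^+$ and $\gamma^-$ is a standard Brownian motion in our filtration. Their sum is $M$. Stop any coordinate that reaches $\pm J/2$, which is a negligible event since $t\le\ell^4$.

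After time $t$, continue $\gamma_x^+$ with the increments of a fresh Brownian motion and $\gamma_x^-$ with the opposite increments, each until it reaches an integer. We allow time $O(\ell)$ for this. As $X_x$ is an integer, the two stop together and their sum is still $X_x$.

Up to this point, give $J$ copies the fractional signs $z_x=2\gamma_x^+/J$, and give the other $J$ copies $z_x=2\gamma_x^-/J$. In each half, the $J$ numbers $(1+z_x)/2$ now have an integer sum. Round them by Lemma~\ref{lem:round}, separately for each $x$ and each half. A coordinate that misses a deadline is frozen. At the end the signs at $x$ are $\pm1$ and add up to $2X_x$, so the linear effect is $2TX$.

Fix one copy index, and let $z(\tau)$ be its vector of fractional signs across the batch. The path $z_x(\cdot)$ is a fixed function of coordinate $x$ of one of the motions $\gamma^\pm$ and of fresh motions attached to $x$. These paths are therefore independent of one another and of the designs. They are martingales in $[-1,1]$ that start at $0$ and have bounded rates of quadratic variation. Since $Q$ is multilinear,
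\[
dQ(z)=\nabla Q(z)\,dz,
\]
and $\nabla Q(z(\tau))$ is a matrix martingale.

At the final time, apply Lemma~\ref{lem:chaos} to $\nabla Q(z)$. For each site $y$ of each gadget, let $\zeta_y$ list $\psi_a(u_y)$ and $\psi_a(u'_y)$ for $a\ne0$, together with their products with $z_y$ if $y$ is free. These vectors are independent and centered, and the lemma applies with $a\lesssim D$ and $b=O(1)$. Doob's maximal inequality then gives $\sup_\tau\|\nabla Q(z(\tau))\|\lesssim\sqrt D$. Stopping when this bound fails shows that $\kappa(Q(z))\lesssim\sqrt D$. It remains to sum over the $2J$ copy indices.
\end{proof}

\section{Layered absorption algorithm and convergence analysis}\label{sec:algorithm}

A \emph{layer} consists of $K$ independent batches of the same form. We set the signs one layer at a time, and each time add the effect of the layer to the current error. By Lemma~\ref{lem:gadget}(iii), an error that starts in $\cL$ stays in $\cL$.

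\subsection{Reducing layers and exact layers}

Consider a layer whose batches have strength $\lambda$ on $\cJ$ and side load $\lesssim D$. In both lemmas below we give a $2$-tame integer vector to each batch and apply Proposition~\ref{prop:split}. By \eqref{eq:upper},
\begin{equation}\label{eq:crude}
\kappa(\text{linear effect})\lesssim K\sqrt\lambda,\qquad
\kappa(\text{nonlinear effect})\lesssim K\sqrt D .
\end{equation}
The whole layer has load $\lesssim K\lambda$, so its matrix satisfies $\|T_{\rm layer}\|\lesssim\sqrt{K\lambda}$.

\begin{lemma}[Reducing layer]\label{lem:reduce}
Suppose that the restriction $e_{\cJ}$ of the error satisfies $\kappa(e_{\cJ})\le K\sqrt\lambda$. Then signs can be chosen so that, on $\cJ$, the sum of $e$ and the linear effect has $\kappa\lesssim\sqrt{K\lambda}$.
\end{lemma}
\begin{proof}
Give each batch the vector $-T_{\cJ}^+e_{\cJ}/(2K)$, which is $1$-tame by Lemma~\ref{lem:inverse}. Together these vectors would cancel $e_{\cJ}$. Round all their coordinates independently. The rounding error of the whole layer is $1$-tame, and what remains on $\cJ$ is its image under $2T_{\rm layer}$.
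\end{proof}

\begin{lemma}[Exact layer]\label{lem:exact}
Suppose that each gadget has $j$ regions, all single sites, and that $\cJ$ consists of all classes on certain shapes with $j+1$ sites. Let $e\in\cL$ vanish on the proper subclusters of these shapes, and let $\kappa(e_{\cJ})\le\kappa\le K\sqrt\lambda$. Then signs can be chosen so that the linear effect equals $-e$ on $\cJ$ and is tame with parameter $\lesssim\kappa+\sqrt{K\lambda}$.
\end{lemma}
\begin{proof}
Fix one of the shapes $A$ and a pattern $\sigma\in\{1,\dots,q-1\}^A$. Call a free site of a gadget suitable if it forms the shape $A$ together with the regions, and $u=\sigma$ and $u'=0$ on these $j+1$ sites. Each batch has at least $\ell^{k+2}\lambda$ candidates, and each is suitable with probability at least $q^{-2k}$. For $j=0$ these events are independent. For $j\ge1$ each gadget has $O(1)$ candidates. By Chernoff's bound we can select $\lceil\ell\lambda\rceil$ suitable sites in each batch. Different pairs $(A,\sigma)$ use different sites.

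Divide the integer $-\Phi_A(e,\sigma)$ equally among the selected sites of the layer, and round by Lemma~\ref{lem:round}, preserving the sum. Put zero at all unselected sites. By \eqref{eq:trade} and Lemma~\ref{lem:gadget}(i), the linear effect on $\cJ$ is $-e$.

Before rounding, the vector of one batch is tame with parameter $O(\kappa/(K\sqrt{\ell\lambda}))\le1$, and the vector of the whole layer is tame with parameter $\kappa/\sqrt{K\lambda}$. Rounding adds $1$ to each. Multiplying by $2T_{\rm layer}$ gives the last claim.
\end{proof}

\subsection{Clusters of fixed order}\label{sec:fixed}

Put $L=\ell^B$ and $K=L^{20}$. None of the exponents hidden in $\lesssim$ depends on the integer $B$. We fix $B=B(d,q,k)$ so large that $L$ dominates all the hidden factors below.

\begin{proposition}\label{prop:absorber}
There is a list of layers, occupying $\lesssim L^{35}w^{k-2}$ boxes, with the following property. If $e\in\cL$ is $Kw^{(k-1)/2}$-tame at time $O(\ell)$, then signs can be chosen with total effect $-e$.
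\end{proposition}
\begin{proof}
Let $n_i=(r/2^i)^d$ and $D_i=n_iw^{k-2}$, and let $p\ge0$ be the first index with $n_p\le L^9$. Put $H_i=2^i\Z^d$ for $i\le p$, and $H_{p+1}=\{0\}$. Let $\cI_i$ be the set of classes with two distinct sites congruent modulo $H_i$. Then $\cI_0$ consists of all classes with at least two sites, and $\cI_{p+1}=\emptyset$. We show that at the start of stage $i$,
\begin{equation}\label{eq:invariant}
e\text{ is supported on }\cI_i\qquad\text{and}\qquad\kappa(e)\lesssim K\sqrt{D_i}.
\end{equation}

\emph{Step 1: the composition.} Take batches of $\ell^{k+3}w^{k-2}$ gadgets with $U=[-2r,2r]^d$ and no regions. They have strength $D_0$ on the one-site classes and side load $\lesssim D_0$. An exact layer of $K$ such batches, together with \eqref{eq:crude}, gives \eqref{eq:invariant} for $i=0$.

\emph{Step 2: contraction at the start of a stage $i<p$.} Let $V=H_i\cap[-2r,2r]^d$ and $\eta=L^{-4}$. We need a set $U\subset V$ with $|U|=O(\eta n_i)$ such that, for all $v\in H_i$ with $0<|v|\le r$,
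\[
\#\{x\in U:x+v\in V\setminus U\}\ge\eta n_i/4,\qquad
\#\{x\in U:x+v\in U\}=O(\eta^2n_i).
\]
A random subset of density $\eta$ works by Chernoff's bound. Indeed, $\eta^2n_i\ge L$, and the pairs $\{x,x+v\}$ split into two families of disjoint pairs.

Take batches of $\ell^{k+3}\eta^{-2}w^{k-2}$ gadgets with this free set and the single region $V\setminus U$. They have strength $D_i/\eta=L^4D_i$ on $\cI_i$, but their side load is only $\lesssim D_i$. Their effects are supported on $\cI_i$. Use a reducing layer of $K/L$ batches. It accepts errors with $\kappa\le KL\sqrt{D_i}$, so it applies under \eqref{eq:invariant}. Adding the nonlinear effect from \eqref{eq:crude}, the new error has
\[
\kappa(e)\lesssim\sqrt{KL^3D_i}+(K/L)\sqrt{D_i}.
\]
By the choice of $B$, we get $\kappa(e)\le K\sqrt{D_{i+1}}$, with no hidden factor.

\emph{Step 3: removing the error from $\cI_i\setminus\cI_{i+1}$, for $i<p$.} The free sets are now the intersections of $[-2r,2r]^d$ with the cosets of $H_{i+1}$ contained in $H_i\setminus H_{i+1}$. Let $\cJ_j$ be the set of classes in $\cI_i\setminus\cI_{i+1}$ with at least $j+1$ sites. For $1\le j<k$ and a power of two $h$, define a batch of type $(j,h)$ as follows, with $\lambda=hw^{k-1-j}$.
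\begin{itemize}
\item For $j=1$ and $h\le n_{i+1}$, fix a set $R_1\subseteq H_{i+1}\cap[0,r)^d$ of size $h$ that contains $0$. Take $\ell^{k+3}w^{k-2}$ gadgets with this region for every free set.
\item For $j\ge2$ and $h\le w$, choose a free set $U$ and distinct sites $y_2,\dots,y_{j-1}$ in $W\setminus(U\cup\{0\})$. Divide the remaining sites of $W$ into $O(w/h)$ parts of size at most $h$. For every such choice and every part $R_j$, take $\ell^{k+3}\lambda$ gadgets with regions $\{0\},\{y_2\},\dots,\{y_{j-1}\},R_j$.
\end{itemize}
In both cases there are $\lesssim w^{k-2}$ gadgets for each free set. The side load is therefore $\lesssim D_i$. Nonlinear effects are supported on $\cI_{i+1}$, because each free set lies in one coset. Linear effects are supported on $\cJ_j\cup\cI_{i+1}$, because $U-R_1\subseteq H_i$.

These batches have strength $\lambda$ on $\cJ_j$. To see this, note that a class in $\cJ_j$ has two sites whose difference lies in $H_i\setminus H_{i+1}$. Place one of them at any point of $R_1$. The other then lies in a free set $U$, and no further site lies in $U$. For $j\ge2$, any $j-1$ further sites determine regions for which this translate is active. So the multiplicity is at least $\ell^{k+3}\lambda$. Conversely, a class has at most $k|R_1|$ translates that meet $R_1$, and each is active for $O(1)$ choices of free set and regions. Finally, an active cluster through a given free site has $j-1$ more prescribed sites and a site in a set of size at most $h$. There are $O(hw^{k-1-j})$ such clusters.

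Now run through $j=1,\dots,k-1$. For each $j$, use reducing layers of $K$ batches of type $(j,h)$, with $h$ halving from its largest value to $1$. Then use an exact layer of type $(j,1)$ on the classes of $\cJ_j$ with exactly $j+1$ sites.

The first layer has $\lambda=D_{i+1}$, so it applies by Step 2. Each layer leaves $\kappa(e_{\cJ_j})\lesssim\sqrt{K\lambda}$, and the next has strength at least $\lambda/2$, so it applies as well. The vanishing hypothesis of Lemma~\ref{lem:exact} also holds. A proper subcluster of a class in $\cJ_j$ is not in $\cI_{i+1}$, so it either lies outside $\cI_i$ or was cleared for a smaller $j$.

At the end the error is supported on $\cI_{i+1}$. We used $O(\log 2r)$ layers with $\lambda\le D_i$, so \eqref{eq:crude} gives \eqref{eq:invariant} for $i+1$. The hidden factor does not grow with $i$, because Step 2 removes it at each stage.

\emph{Step 4: the last stage.} For $i=p$, omit Step 2 and carry out Step 3 with $L^6K$ batches in each layer, starting from $R_1=\{0\}$. The first layer accepts $\kappa\le L^6Kw^{(k-2)/2}$, which covers \eqref{eq:invariant} since $n_p\le L^9$. The free sets are now single sites, and there are $O(L^9)$ of them. There is no nonlinear effect, and the final error is supported on $\cI_{p+1}=\emptyset$.

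There are at most $\ell^2$ layers, and each takes time $O(\ell)$. Each has at most $L^{26}$ batches of $\lesssim L^9w^{k-2}$ gadgets. This gives the bounds on the time and on the number of boxes.
\end{proof}

One difficulty remains. The initial error depends on the designs, whereas a tame vector must start from zero after the designs are known. We resolve this with two lists of layers, each of which absorbs the error created by the other.

\begin{theorem}\label{thm:main}
For all $d\ge1$, $q\ge2$ and $k\ge2$ there is a constant $C$ such that the following holds for every integer $r\ge1$. Every supercell of width above $14r$ whose number of atoms satisfies
\[
q^k\mid N\qquad\text{and}\qquad N\ge C\,r^{d(k-1)}(\log 3r)^{C}
\]
has a $(k,r)$-perfect arrangement.
\end{theorem}
\begin{proof}
Round $r$ up to a power of two, so that the width exceeds $7r$. Let $\ell$ be the largest multiple of $2^k$ with $\ell^{36B}w^{k-1}\le N$. For large $C$, the ratio $\ell/\log N$ is as large as we wish, and
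\[
L^{36}w^{k-1}\le N\le\ell L^{36}w^{k-1}.
\]
There is then room for two independent lists of layers from Proposition~\ref{prop:absorber}, in disjoint sets of boxes. Give all other sites independent uniform species.

For any choice of signs, $S$ equals $e_0$ plus the total effect, where $e_0$ is the mean of $S$ over independent uniform signs. Since $S$ and the total effect lie in $\cL$, so does $e_0$. Write $e_0=e_1+e_2$, where $e_1$ comes from the clusters that meet a box of the first list. Then $e_1$ does not depend on the designs of the second list, and $e_2$ does not depend on those of the first.

Corresponding coordinates of $\Phi e_1$ and $\Phi e_2$ have an integer sum. Rounding each such pair by Lemma~\ref{lem:round} gives $e_0=e'_1+e'_2$ with $e'_1,e'_2\in\cL$.

Work in a filtration that contains only the designs of the first list at time $0$. Generate each remaining random species by rounding the probability vector $(1/q,\dots,1/q)$, letting the process run to completion so that the law is exact. The vector $e_2$ is affine in each of these probability vectors, and it vanishes at time $0$. This is because the sites of a cluster use distinct variables and $\psi_a$ has mean zero for $a\ne0$.

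Each variable is used at $O(J)$ sites, and $w^{k-1}\le N$. Hence Lemma~\ref{lem:chaos} applies to the Jacobian of $e_2$ with $a\lesssim N$ and $b\lesssim1$. As in Proposition~\ref{prop:split}, Doob's inequality gives $\kappa(e_2)\lesssim\sqrt N$. By Lemma~\ref{lem:lattice}, rounding adds $O(|\cI|^{1/2})=O(\sqrt N)$. Thus
\[
\kappa(e'_2)\lesssim L^{18}w^{(k-1)/2},
\]
and Proposition~\ref{prop:absorber} applies. Outside a negligible event, there exist signs for the first list with total effect $-e'_2$.

This event depends only on the designs and on $e'_2$, so its probability does not depend on the filtration used to analyze it. By the same argument with the lists exchanged, there exist signs for the second list with total effect $-e'_1$. Both events occur together with positive probability, and then $S=0$.
\end{proof}

By Lemma~\ref{lem:rao}, the divisibility condition is necessary whenever $(r+1)^d\ge k$, and for $k=2$ the size is optimal up to the logarithmic factor. For $d=1$ and $n=r+1$, the $N$ windows of length $n$ form an orthogonal array of strength $k$, with repeated rows allowed. This gives the statement in the introduction.

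\subsection{Clusters of growing order}

The application needs $k$ of order $\log N$. For this we use one free site per gadget, which removes the nonlinear effects at the cost of a factor depending on $r$.

\begin{theorem}\label{thm:growing}
There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a family of clusters with at most $k$ sites and diameter at most $r$, closed under translations and nonempty subsets. Let $M$ be its number of shapes and $\omega=(14r+1)^d$. Every supercell of width above $7r$ with $q^k\mid N$ and $N\ge q^{Ck}\omega^2M\log(3M)$ has an arrangement that is perfect for $\mathcal F$. It can be found in randomized time polynomial in $N$.
\end{theorem}
\begin{proof}
Restrict $\cI$ to $\mathcal F$, so that $M\le|\cI|\le q^kM$. In this proof $\lesssim$ hides factors $q^{O(k)}$ with absolute implied constants, and $\ell=\log(100kq^{2k}M)$. All the estimates below hold together with probability at least $1/2$.

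For each shape $A$, take a representative containing $0$. We use gadgets with $U=\{0\}$ whose regions are the other sites of $A$. Each has one copy, with initial sign $-1$, and switching the sign adds $v=2T$ to $S$. Let $D_A$ be the number of classes that contain a translate of $A$. Then $v$ is supported on these classes, its entries are $\lesssim1$, and $\sum_AD_A\le2^k|\cI|$. Lay out two batches of $g_A$ such gadgets, where
\[
g_A=\Big\lceil G\sum_{\emptyset\ne A'\subseteq A}D_{A'}\,\omega^{|A'|-|A|}\Big\rceil,\qquad G=\frac{N}{4^{k+1}\omega|\cI|}.
\]
A cluster has at most $\omega^i/i!$ extensions by $i$ sites. So $\sum_Ag_A\le2^{k+2}G|\cI|$, and at most $N/\omega$ boxes are used. Fill the other sites independently and uniformly. Note that $g_A\ge GD_A$ and $g_A\le2\omega g_{A\cup\{x\}}$. Also, $G/(\omega\ell)$ exceeds any given $q^{O(k)}$ when $C$ is large.

We first show that, for the first batch of shape $A$, the convex set $\{\sum_it_iv_i:0\le t_i\le1\}$ contains the centered ball of radius $g_A/(4(3q)^k)$ in $\R^{D_A}$. For a unit vector $y$, the variable $Y=\langle y,v\rangle$ is symmetric, as one sees by exchanging $u_0$ and $u'_0$. By \eqref{eq:column}, $\E Y^2\ge1$, and $Y$ has degree at most $k$ in independent variables that are uniform on $q^2$ values. Hypercontractivity \citep[Chapter 10]{odonnell} gives $\E Y^4\le(9q^2)^k(\E Y^2)^2$. H\"older's inequality then gives $\E Y_+\ge(3q)^{-k}/2$. By symmetrization, contraction and bounded differences, $\sum_i\langle y,v_i\rangle_+$ deviates from its mean by $\lesssim\sqrt{\ell g_AD_A}$, uniformly in $y$. This sum is the support function of the convex set, so the claim follows.

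We now prove the following by induction on $j$. The error $S$ vanishes on classes with fewer than $j$ sites, and every other class $\alpha$ contains a shape $A$ with $j$ sites such that $S_\alpha^2\lesssim\ell\omega g_A$. For $j=1$, we have $\E S=0$, and bounded differences give $S_\alpha^2\lesssim\ell N\lesssim\ell\omega g_{\{0\}}$.

Given the statement for $j$, assign each class to its shape $A$. The part of $S$ assigned to $A$ has squared norm $\lesssim\ell\omega g_A^2/G$, so it lies in the ball above. Hence fractional switches $t_i\in[0,1]$ in the first batches of the $j$-site shapes cancel $S$ exactly. Switch these gadgets independently with probabilities $t_i$. By Hoeffding's inequality,
\begin{equation}\label{eq:hoeffding}
S_\alpha^2\lesssim\ell\max\{g_A:A\subseteq\alpha,\ |A|=j\}.
\end{equation}

For $|A|=j$, the integers $\Phi_A(S,\sigma)$ now have size $\lesssim\sqrt{\ell g_A}$. For each $\sigma$, the second batch has at least $q^{-2k}g_A/2$ gadgets with $(u,u')=(\sigma,0)$ on $A$. It has at least this many with the two species at $0$ exchanged, which reverses the sign of $v$. By \eqref{eq:trade}, switching $\lesssim\sqrt{\ell g_A}$ of them makes $S$ vanish on $A$. This preserves \eqref{eq:hoeffding} and changes no other class with at most $j$ sites. Adding a site to the maximizer in \eqref{eq:hoeffding} gives the statement for $j+1$. The hidden factor does not grow with $j$, since the previous error was cancelled exactly.

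After $k$ rounds $S=0$. Each round solves one linear program, which has integer coefficients in the coordinates $\Phi$.
\end{proof}

\section{Application to HEAs}\label{sec:application}

We return to the model of \citet{liu}. Let the neighbors of a site be given by a symmetric set of $c\ge2$ nonzero vectors in $\{-1,0,1\}^d$. The fcc lattice has $d=3$ and $c=12$. The precision matrix $\Omega_\theta$ has diagonal entry $\theta_a$ at an atom of species $a$, entry $\theta_{ab}=\theta_{ba}$ at neighboring atoms of species $a$ and $b$, and zeros elsewhere. With their default of $N+1$ degrees of freedom and Wishart scale matrix $b_0^{-1}I$, the CARGO estimate $\hat\theta$ minimizes
\[
F_s(\theta)=\frac1N\big\{-\log\det\Omega_\theta+b_0\operatorname{tr}\Omega_\theta+m^\top\Omega_\theta m\big\},
\]
where $m$ is the vector of magnetic moments.

Fix $0<\rho<1$. We minimize over a compact convex set $\Theta$ on which $\theta_a>0$ and $c|\theta_{ab}|\le\rho\sqrt{\theta_a\theta_b}$. Ground-state moments are determined by the arrangement, so we write $m_x=f(s(x+\cdot))$. We assume that $f$ has a linked cluster expansion
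\[
f=\sum_Af_A,\qquad\sum_A\rho^{-|A|}\|f_A\|_\infty<\infty .
\]
Here $A$ ranges over the connected clusters containing $0$, and $f_A$ depends only on the species in $A$.

\begin{theorem}\label{thm:cargo}
There is $\gamma=\gamma(d,q)>0$ such that every large cubic supercell whose side is a power of $q$ has an arrangement $s$ with the following property. For all $\rho$, $b_0$, $\Theta$ and $f$ as above, the objective $F_\infty$ of the infinite random alloy has a unique minimizer $\theta_\infty$, and
\[
\sup_\Theta|F_s-F_\infty|+\|\hat\theta-\theta_\infty\|^2\le C\,N^{-\gamma\log(1/\rho)},
\]
where $C$ does not depend on $N$.
\end{theorem}
\begin{proof}
The connected clusters with at most $k$ sites, together with their subsets, have $e^{O(k)}$ shapes and diameter at most $k$. For small $\gamma$ and $k=\lfloor\gamma\log N\rfloor$, Theorem~\ref{thm:growing} gives an arrangement that is perfect for them.

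Write $\Omega_\theta=D^{1/2}(I-R)D^{1/2}$, where $D$ is the diagonal part. The absolute row sums of $R$ are at most $\rho$, and
\[
-\log\det\Omega_\theta=-\sum_x\log\theta_{s_x}+\sum_{j\ge1}\frac1j\operatorname{tr}R^j .
\]
Expand the traces over closed walks and the moments over clusters. We define $F_\infty$ as the expectation of the resulting series at one site of $\Z^d$, with independent uniform species.

A closed walk of length at most $k$ does not wind around the supercell, and it visits a connected set of at most $k$ sites. A term of $m^\top\Omega_\theta m$ involving $f_A$ and $f_{A'}$ depends on a connected set of at most $|A|+|A'|$ sites. So the terms with $j\le k$ or $|A|+|A'|\le k$ agree exactly in $F_s$ and $F_\infty$. The remaining terms total $O(\rho^k)$ in each.

The second derivative of $F_s$ in a direction $\xi$ is at least $\|\Omega_\xi\|_F^2/(N\|\Omega_\theta\|^2)$. The pair counts are exact, so this is at least a constant times $\|\xi\|^2$. The uniform limit $F_\infty$ is therefore strongly convex. The bound on $\hat\theta$ follows from $F_\infty(\hat\theta)-F_\infty(\theta_\infty)\le2\sup_\Theta|F_s-F_\infty|$.
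\end{proof}

A spatial average over a random supercell generally fluctuates at order $N^{-1/2}$. The exponent in Theorem~\ref{thm:cargo} exceeds any given number when $\rho$ is small enough, and the arrangement is built without knowing $f$ or $\theta_\infty$.

\section{Discussion}\label{sec:discussion}

We have shown that one supercell can reproduce nearly as many correlations of the random alloy as it has atoms, with no error and under the natural divisibility condition. For pairs, this determines the required size up to a logarithmic factor. For $k\ge3$, the exponent of $r^d$ for the smallest perfect supercell lies between $\lfloor k/2\rfloor$ and $k-1$. Algebraic codes give smaller orthogonal arrays for special $q$ and $N$, and we do not claim that $k-1$ is the minimum.

The results are asymptotic and the constants are large, so they say nothing quantitative about cells with a few dozen atoms. They do indicate which sizes to consider. The four-species cells of \citet{liu} have $24$ atoms and cannot be perfect in our sense even for one pair, because $16\nmid24$. Two further questions seem worthwhile. The first is whether Theorem~\ref{thm:main}, which we prove as an existence result, has an implementation that competes with simulated annealing. The second is whether it extends to alloys with short-range order, where the species at different sites are dependent.

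\begin{thebibliography}{99}\small
\bibitem[Bandeira et~al.(2025)]{bandeira} Bandeira, A.~S., Lucca, K., Nizi\'c-Nikolac, P. and van Handel, R. (2025). Matrix chaos inequalities and chaos of combinatorial type. \emph{Proc. 57th ACM Symposium on Theory of Computing}.
\bibitem[Craigen et~al.(2013)]{craigen} Craigen, R., Faucher, G., Low, R. and Wares, T. (2013). Circulant partial Hadamard matrices. \emph{Linear Algebra Appl.} 439.
\bibitem[de~la Pe\~na and Gin\'e(1999)]{pena} de~la Pe\~na, V.~H. and Gin\'e, E. (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\bibitem[Eldan and Lehec(2014)]{eldan} Eldan, R. and Lehec, J. (2014). Bounding the norm of a log-concave vector via thin-shell estimates. \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 2116.
\bibitem[Fischer(2019)]{fischer} Fischer, J. (2019). The choice of representative volumes in the approximation of effective properties of random materials. \emph{Arch. Ration. Mech. Anal.} 234.
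\bibitem[Glock et~al.(2023)]{glock} Glock, S., K\"uhn, D., Lo, A. and Osthus, D. (2023). The existence of designs via iterative absorption: hypergraph $F$-designs for arbitrary $F$. \emph{Mem. Amer. Math. Soc.} 284.
\bibitem[Gong et~al.(2013)]{gong} Gong, G., Huo, F. and Yang, Y. (2013). Large zero autocorrelation zones of Golay sequences and their applications. \emph{IEEE Trans. Commun.} 61.
\bibitem[Graver and Jurkat(1973)]{graver} Graver, J.~E. and Jurkat, W.~B. (1973). The module structure of integral designs. \emph{J. Combin. Theory Ser. A} 15.
\bibitem[Haagerup and Pisier(1993)]{haagerup} Haagerup, U. and Pisier, G. (1993). Bounded linear operators between $C^*$-algebras. \emph{Duke Math. J.} 71.
\bibitem[Harvey and Sahami(2024)]{harvey} Harvey, N. and Sahami, A. (2024). Explicit orthogonal arrays and universal hashing with arbitrary parameters. arXiv:2405.08787.
\bibitem[Hurlbert and Isaak(1993)]{hurlbert} Hurlbert, G. and Isaak, G. (1993). On the de Bruijn torus problem. \emph{J. Combin. Theory Ser. A} 64.
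\bibitem[Kuperberg et~al.(2017)]{klp} Kuperberg, G., Lovett, S. and Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27.
\bibitem[Le~Bris et~al.(2016)]{lebris} Le~Bris, C., Legoll, F. and Minvielle, W. (2016). Special quasirandom structures: a selection approach for stochastic homogenization. \emph{Monte Carlo Methods Appl.} 22.
\bibitem[Liu et~al.(2021)]{liu} Liu, X., Wu, Y., Irving, D.~L. and Li, M. (2021). Gaussian graphical models with graph constraints for magnetic moment interaction in high entropy alloys. arXiv:2105.05280.
\bibitem[Lovett and Meka(2015)]{lovett} Lovett, S. and Meka, R. (2015). Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44.
\bibitem[O'Donnell(2014)]{odonnell} O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
\bibitem[Rao(1947)]{rao} Rao, C.~R. (1947). Factorial experiments derivable from combinatorial arrangements of arrays. \emph{Suppl. J. Roy. Statist. Soc.} 9.
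\bibitem[Shinohara et~al.(2021)]{shinohara} Shinohara, K., Seko, A., Horiyama, T. and Tanaka, I. (2021). Finding well-optimized special quasirandom structures with decision diagram. arXiv:2107.07683.
\bibitem[Tropp(2012)]{tropp} Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[van~de Walle et~al.(2013)]{walle} van~de Walle, A. et~al. (2013). Efficient stochastic generation of special quasirandom structures. \emph{Calphad} 42.
\bibitem[Zunger et~al.(1990)]{zunger} Zunger, A., Wei, S.-H., Ferreira, L.~G. and Bernard, J.~E. (1990). Special quasirandom structures. \emph{Phys. Rev. Lett.} 65.
\end{thebibliography}

\end{document}
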